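# Sharp Minimax Rates in High Dimensional Partially Linear Additive Models under Growing Dependence

Claude

*Autonomous unpublished manuscript*

We determine, up to constants, the minimax risk of each component of a sparse partially linear additive model when the dependence between the linear and the nonlinear covariates may grow with the dimension. Dependence is measured by the largest eigenvalue $\Lambda^2$ of the additive projection of the linear covariates. The rate for the $s$-sparse vector does not involve $\Lambda$. The rate for a component of smoothness $\alpha$ moves from the classical $n^{-2\alpha/(2\alpha+1)}$ to $s^2\log(e\Lambda/s)/n$ as $\Lambda$ grows, and passes through a new rate $n^{-1}\Lambda^2(s/\Lambda)^{1/(\alpha+1)}$. For a known design distribution the result covers all sparsity levels at which the vector can be estimated consistently. Under further growth conditions we also find the exact cost of not knowing that distribution. These results correct and extend the bounds of Yu, Levine and Cheng.

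*AMS 2000 subject classifications:* Primary 62C20, 62G08; secondary 62J07.
*Keywords:* Concurvity; high dimension; minimax rate; partially linear additive model; sparse linear functional.

## 1. Introduction

We observe $n$ independent copies of $(Y,X,Z,U)$ from the model

$$Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon. \tag{1.1}$$

Here $\beta_0\in\mathbb R^p$ is $s$-sparse, $p\ge n$, and $f_0$ and $g_0$ have Sobolev smoothness $\alpha$ and $\gamma$. Put

$$r=\frac sn\log\frac{ep}{s}.$$

Yu, Levine and Cheng (2019), hereafter YLC, state that the minimax risk for $f_0$ is at least of order $\max(n^{-2\alpha/(2\alpha+1)},r)$, and that penalized least squares nearly attains this order.

How much $\beta_0$ interferes with $f_0$ depends on how $X$ is related to $(Z,U)$. Let $\pi(Z,U)$ be the projection of $X$ onto the additive functions, and let $\Lambda^2$ bound the largest eigenvalue of $\mathbb E\pi\pi^T$. The upper bound of YLC treats $\Lambda$ as a constant, and their lower bound does not refer to it. However, if $k$ covariates follow a common trend in $Z$, this eigenvalue is of order $k$. Every order between $1$ and $p$ therefore occurs for covariates with bounded variances.

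Our main result is that, for a known design distribution and every $1\le\Lambda\le\sqrt p$, the worst-case minimax risk for $f_0$ is of exact order

$$n^{-2\alpha/(2\alpha+1)}+\psi_\alpha, \tag{1.2}$$

where

$$\psi_\alpha=\begin{cases}\min\Big\{1,\ \Big(\dfrac{\Lambda^2}{n}\Big)^{2\alpha/(2\alpha+1)},\ \dfrac{\Lambda^2}{n}\Big(\dfrac s\Lambda\Big)^{1/(\alpha+1)}\Big\},&\Lambda\le s,\\[3mm] \min\Big\{1,\ \dfrac{s^2}{n}\log\dfrac{e\Lambda}{s}\Big\},&\Lambda>s.\end{cases} \tag{1.3}$$

When the design distribution is unknown and the growth conditions (2.2) hold, the exact order is

$$n^{-2\alpha/(2\alpha+1)}+\psi_\alpha+\min(1,\bar\Lambda^2r^2),\qquad \bar\Lambda=\min(\Lambda,s). \tag{1.4}$$

The rates for $g_0$ have $\gamma$ in place of $\alpha$. The rate for $\beta_0$ is $r$ for every $\Lambda$.

As an illustration, take $\alpha=1$, $s\asymp n^{2/5}$, $p=n^2$ and $\Lambda=n^b$. Then (1.2) and (1.4) agree and have the following orders.

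| Dependence | $0\le b\le 4/45$ | $4/45\le b\le 2/5$ | $2/5<b\le1$ |
|---|---|---|---|
| Minimax risk for $f_0$ | $n^{-2/3}$ | $n^{3b/2-4/5}$ | $n^{-1/5}\log n$ |

The rate stated by YLC is $n^{-3/5}\log n$ in this example. It is too large under weak dependence and too small under strong dependence, in both cases by a power of $n$.

Penalized estimation in high dimensional partially linear models was also analyzed by Müller and van de Geer (2015) and Zhu (2017). Horowitz, Klemelä and Mammen (2006), Wahl (2014), van de Geer and Muro (2015) and Gregory, Mammen and Wahl (2021) give conditions under which one additive component can be estimated as well as if the others were known. Our concern is the exact loss when this fails.

Technically, the closest work is on scalar linear functionals of a sparse vector. For a flat loading of length $\Lambda^2$, the sequence model rate of Collier, Comminges and Tsybakov (2017) is $(s^2/n)\log(1+\Lambda^2/s^2)$, which explains the second line of (1.3). Xie and Huang (2025) treat general loadings. Cai and Guo (2017) and Xie and Huang (2026) treat regression with unknown covariance, where a term like the last one in (1.4) arises. Other vector-valued targets are considered by Collier and Dalalyan (2017) and Juditsky and Nemirovski (2026).

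In (1.1) the relevant functional is the whole function $\pi^T\beta_0$, and the scalar theory does not determine its rate. For $\Lambda\le s$, one Fourier coefficient gives a lower bound $\Lambda^2/n$. Adding the scalar rates over all coefficients suggests $n^{-1}\Lambda^2(s/\Lambda)^{1/\alpha}$. The correct exponent $1/(\alpha+1)$ lies strictly in between, and to our knowledge it is new. We attain it without logarithmic loss by thresholding the loadings of every direction in function space, at levels chosen from the data.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm, the operator norm or the $L^2[0,1]$ norm. We write $W=(Z,U)$, $Q$ for the law of $(X,W)$, and $\|v\|_Q^2=\mathbb Ev^2(W)$. Bold letters stack observations in rows. The vector $1_S$ is the indicator of a set $S$, and $G$ is a standard Gaussian vector. Let $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. A random vector $\xi$, centered or not, is *$b$-sub-Gaussian* if $\mathbb P(|x^T\xi|>bt)\le2e^{-t^2}$ for all unit $x$ and all $t>0$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed quantities $\alpha,\gamma,L,\kappa,\epsilon_0$ introduced below.

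## 2. Main Results

### 2.1. Minimax Lower Bounds

Fix $\alpha,\gamma\ge1$, $L>0$ and $\kappa\ge8$. The error $\varepsilon$ is $\mathcal N(0,1)$ and independent of $(X,W)$. The parameters satisfy $\|\beta_0\|_0\le s$ and

$$f_0\in\mathcal F=\Big\{f:\|f\|_{H^\alpha[0,1]}\le L,\ \int_0^1f=0\Big\},\qquad g_0\in\mathcal G=\{g:\|g\|_{H^\gamma[0,1]}\le L\}.$$

Let $\mathcal Q(\Lambda)$ be the set of design distributions satisfying the following four assumptions.

**Assumption A.1.** *$W$ has a density on $[0,1]^2$ with values in $[1/\kappa,\kappa]$.*

**Assumption A.2.** *$X=\pi(W)+\widetilde X$, where $\mathbb E(\widetilde X|Z)=\mathbb E(\widetilde X|U)=0$ and $\pi_j(W)=f_{X_j}(Z)+g_{X_j}(U)$ with $f_{X_j}\in\mathcal F$ and $g_{X_j}\in\mathcal G$.*

**Assumption A.3.** *$\Sigma=\mathbb E\widetilde X\widetilde X^T\succeq I/\kappa$, and $\mathbb E[\exp\{(x^T\widetilde X)^2/\kappa\}\mid W]\le2$ for all unit $x$.*

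**Assumption A.4.** *$\|\mathbb E\pi\pi^T\|\le\Lambda^2$.*

The decomposition and the eigenvalue conditions are those of YLC, except that $\Lambda$ may grow. The two settings are not nested. We use Gaussian errors, full Sobolev norms, a bounded density and conditional sub-Gaussianity. We do not require $X$ itself to have a bounded sub-Gaussian norm, or $\mathbb E\{f(Z)|U\}$ to be smooth.

The minimax risks for known and for unknown design distribution are

$$R_f^\circ=\sup_{Q\in\mathcal Q(\Lambda)}\inf_{\widehat f}\sup_{\beta_0,f_0,g_0}\mathbb E\|\widehat f-f_0\|^2,\qquad R_f=\inf_{\widehat f}\sup_{Q\in\mathcal Q(\Lambda)}\sup_{\beta_0,f_0,g_0}\mathbb E\|\widehat f-f_0\|^2 .$$

Clearly $R_f^\circ\le R_f$. Define $R_g^\circ,R_g$ in the same way, and $R_\beta^\circ,R_\beta$ with the loss $\min(1,\|\widehat\beta-\beta_0\|^2)$. The truncation is needed because two columns of a discrete design can coincide with positive probability.

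We assume throughout that

$$p\ge n,\qquad r\le c_0,\qquad 1\le\Lambda\le\sqrt p, \tag{2.1}$$

where $c_0$ is a sufficiently small constant. Since $nr\ge\log n$, this also forces $n$ to be large. For $R_f$ and $R_g$ only, we assume in addition that, for a fixed $\epsilon_0>0$,

$$s\ge2,\qquad p\ge s^{2+\epsilon_0},\qquad \bar\Lambda^2\le\max(s,\ n/\log^3p). \tag{2.2}$$

The second condition is also used by Cai and Guo (2017) and Xie and Huang (2026). The third can fail only when $\psi_\alpha\ge\log^{-3}p$. We do not claim (1.4) outside (2.2).

The lower bounds use a standard second moment calculation; compare Verzelen (2012).

**Lemma 2.1.** *Let $S$ be a uniformly chosen $t$-subset of $\{1,\dots,k\}$. Given $S$, draw $n$ independent copies of a jointly Gaussian pair $\Xi\sim\mathcal N(0,1)$, $B\sim\mathcal N(0,I_k)$ with $\mathbb E\,\Xi B=\tau1_S$. Suppose that*

$$t\tau^2\le\tfrac12,\qquad 2n\tau^2\le\log\{1+k/(10t^2)\}.$$

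*Then the law of the sample is within total variation distance $1/6$ of its law for $\tau=0$.*

**Theorem 2.2.** *Under (2.1),*

$$R_\beta^\circ\gtrsim r,\qquad R_f^\circ\gtrsim n^{-2\alpha/(2\alpha+1)}+\psi_\alpha .$$

*If (2.2) also holds, then*

$$R_f\gtrsim n^{-2\alpha/(2\alpha+1)}+\psi_\alpha+\min(1,\bar\Lambda^2r^2).$$

*The same bounds hold for $R_g^\circ$ and $R_g$ with $\gamma$ in place of $\alpha$.*

For $\Lambda\le\min(s,\sqrt n)$ we can write

$$\psi_\alpha=\frac{\Lambda^2K_*}{n},\qquad K_*=\min\Big\{\Big(\frac s\Lambda\Big)^{1/(\alpha+1)},\ \Big(\frac n{\Lambda^2}\Big)^{1/(2\alpha+1)}\Big\}. \tag{2.3}$$

The least favorable design attaches about $\Lambda^2K^{2\alpha}$ covariates to each of $K$ frequencies, with amplitude $K^{-\alpha}$. Hiding a squared error $\Lambda^2/n$ at one frequency uses about $\Lambda K^\alpha$ nonzero coefficients. The sparsity budget $K\cdot\Lambda K^\alpha\le s$ then gives the first term in $K_*$.

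### 2.2. Optimal Estimators

We describe the estimators of $\beta_0$ and $f_0$. Split the data into three equal subsamples. As this changes only constants, we let $n$ denote the size of each.

Let $N=\lceil\sqrt n\rceil$, and let $\mathcal V$ be the space of additive functions whose components are constant on each of $N$ equal cells of $[0,1]$. In any subsample, let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(W_i))_{i\le n}:v\in\mathcal V\}$. From the first subsample compute

$$\widehat\beta\in\arg\min_{\|\beta\|_0\le s}\|(I-P)(\mathbf Y-\mathbf X\beta)\|.$$

**Lemma 2.3.** *There is a constant $C_1$ such that, with probability at least $1-C/n$,*

$$\beta_0-\widehat\beta\in H:=\{h:\|h\|_0\le2s,\ \|h\|^2\le C_1r\}.$$

**Known design distribution.** If $\psi_\alpha=1$, take $\widehat f=0$. Assume from now on that $\psi_\alpha<1$.

For dyadic $K$, let $\Pi_K$ be the $L^2[0,1]$ projection onto the space $\mathcal S_K$ of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on $K$ equal intervals. Write an additive function as $v=v_Z+v_U$ with $\int v_Z=0$, and put $Jv=\Pi_Kv_Z$. Let $\pi_j^{\mathcal V}$ be the $L^2(Q)$ projection of $\pi_j$ onto $\mathcal V$. Define $M:\mathbb R^p\to\mathcal S_K$ by its columns $M_j=J\pi_j^{\mathcal V}$, and split it at a dyadic level $k$:

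$$M^-=\Pi_kM,\qquad M^+=M-M^-.$$

In the last two subsamples form the residuals $\mathbf R=\mathbf Y-\mathbf X\widehat\beta$. Let $y$ and $y'$ be the values of

$$n^{-1/2}\Sigma^{-1}\widetilde{\mathbf X}^T(I-P)\mathbf R$$

in the second and third subsamples. These are debiasing statistics in the sense of Zhang and Zhang (2014), and they estimate $\sqrt n(\beta_0-\widehat\beta)$. For $a$ in the unit ball of $\mathcal S_K$ define $\ell(a)\in\mathbb R^p$ by

$$\ell_j(a)=\langle a,M_j^-\rangle\,1\{|y_j|\ge\tau\}+\mathbb E_\zeta\,\mathrm{soft}_{\lambda_j}\big(\langle a+\sigma\zeta,M_j^+\rangle\big),\qquad\lambda_j=\frac{\lambda}{1+|y_j|},$$

where $\zeta$ is standard Gaussian in $\mathcal S_K$. Combine the directions by

$$\widehat\vartheta\in\arg\min_{\vartheta\in\mathcal S_K}\sup_{\|a\|\le1}|\langle a,\vartheta\rangle-\ell(a)^Ty'|.$$

Gaussian smoothing of directional estimates, and their combination in this way, follow Catoni and Giulini (2017). Finally, let $\widehat v\in\mathcal V$ be a least squares fit of $\mathbf R$ in the third subsample. The estimator $\widehat f$ is the $L^2$ projection of $J\widehat v-\widehat\vartheta/\sqrt n$ onto the closed convex set $\mathcal F$.

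The tuning parameters are as follows, with $k$ and $K$ rounded down to powers of two.

- If $\Lambda\le s$, take $k=K_*$, $\tau=0$, $\sigma=k^{-1/2}$ and $\lambda=k^{-\alpha-1/2}$. Take $K=k$ if the second term attains the minimum in (2.3), and $K=n^{1/(2\alpha+1)}$ otherwise.
- If $\Lambda>s$, take $k=(\Lambda/s)^4$, $K=n^{1/(2\alpha+1)}$, $\sigma=\Lambda/s$, $\lambda=1$ and $\tau^2=C_\tau\log(e\Lambda/s)$, with $C_\tau$ a large constant.

Let $D$ denote the covariates of the last two subsamples. The next lemma is the main estimate.

**Lemma 2.4.** *There is a $D$-measurable event $\mathcal T$ with $\mathbb P(\mathcal T)\ge1-C/n$ and the following property. Fix $h\in H$, compute $\widehat\vartheta$ from $\mathbf R=\mathbf Xh+\boldsymbol\varepsilon$, and put*

$$\Delta(h)=\{\mathbb E(\|\widehat\vartheta-\sqrt nMh\|^4\mid D)\}^{1/4}.$$

*Let $4\le q\le n$, and assume $rq\le1$ if $\Lambda>s$. Then*

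$$\|1_{\mathcal T}\Delta(h)\|_{L^q}^2\lesssim n\psi_\alpha+\bar\Lambda^2rq .$$

**Unknown design distribution.** Given $D$, consider the Gaussian experiment

$$\mathbf R\sim\mathcal N(\mathbf Xh+\mathbf f+\mathbf g,\ I_{2n}),\qquad(h,f,g)\in H\times\mathcal F\times\mathcal G.$$

Let $\delta_D$ be an $\mathcal F$-valued rule whose maximal risk for $f$ is within $1/n$ of the infimum over all such rules. Put $\widetilde f=\delta_D(\mathbf R)$. This estimator uses neither $Q$ nor $\Lambda$.

To estimate $g_0$, replace $\alpha,\mathcal F,v_Z$ by $\gamma,\mathcal G,v_U$ in these constructions.

**Theorem 2.5.** *Under (2.1), uniformly over $Q\in\mathcal Q(\Lambda)$ and $(\beta_0,f_0,g_0)$,*

$$\mathbb E\min(1,\|\widehat\beta-\beta_0\|^2)\lesssim r,\qquad\mathbb E\|\widehat f-f_0\|^2\lesssim n^{-2\alpha/(2\alpha+1)}+\psi_\alpha .$$

*If (2.2) also holds, then*

$$\mathbb E\|\widetilde f-f_0\|^2\lesssim n^{-2\alpha/(2\alpha+1)}+\psi_\alpha+\min(1,\bar\Lambda^2r^2).$$

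*The same bounds hold for $g_0$ with $\gamma$ in place of $\alpha$. Hence every bound in Theorem 2.2 is sharp up to constants.*

For instance, let $\Lambda=\sqrt p$ and $p\ge s^{2+\epsilon_0}$. Then $R_f^\circ\to0$ if and only if $s^2\log p=o(n)$, whereas $\beta_0$ requires only $s\log p=o(n)$. The estimators are meant to identify the minimax risk, and we do not claim that they can be computed in polynomial time.

**Remark.** Let $X\sim\mathcal N(0,I_p)$ be independent of a uniform $W$. Theorem 2.5 with $\Lambda=1$ gives the rate $n^{-2\alpha/(2\alpha+1)}$ for all $r\le c_0$. Over our Sobolev balls, the sparse term in the lower bounds (2.3)–(2.4) of YLC therefore cannot hold as stated. In the arXiv version of their proof, $m$ bumps of width $h_n$ are treated as disjoint. The values chosen there give $mh_n\asymp(n^{2\alpha}r^{2\alpha+1})^{1/(4\alpha+1)}$, which diverges exactly when $r\gg n^{-2\alpha/(2\alpha+1)}$.

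## APPENDIX

Section A.1 proves the lower bounds and Section A.2 the upper bounds. Section A.3 states the concentration results that we use. We treat $f_0$; the arguments for $g_0$ are the same.

### A.1. Proofs for Section 2.1

#### A.1.1. Proof of Lemma 2.1

Put $b=\tau1_S$. By Mehler's formula, the likelihood ratio of one observation against $\tau=0$ is $\sum_{m\ge0}\|b\|^mH_m(\Xi)H_m(b^TB/\|b\|)$, where the $H_m$ are the orthonormal Hermite polynomials. The ratios for $b$ and $b'$ thus have inner product $(1-b^Tb')^{-1}$. With $S'$ an independent copy of $S$,

$$1+\chi^2=\mathbb E(1-\tau^2|S\cap S'|)^{-n}\le\mathbb Ee^{2n\tau^2|S\cap S'|}\le\exp\Big\{\frac{t^2}k(e^{2n\tau^2}-1)\Big\}\le e^{1/10}.$$

The second inequality is the comparison of sampling with and without replacement in Hoeffding (1963, Theorem 4). The total variation distance is at most $\frac12(e^{1/10}-1)^{1/2}<1/6$. □

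#### A.1.2. Proof of Theorem 2.2

For the unknown design we need to hide a common shift behind a sparse mixture. This is a form of the Fourier construction used in null estimation by Cai and Jin (2010) and Kotekal and Gao (2024).

**Lemma A.1.** *Let $T\ge1$ and $0<\delta\le1/T$. There are probability measures $\nu_+,\nu_-$ on $\mathbb R$, with mean zero and variance at most $C\delta$, such that*

$$\nu_\pm(\{\pm\delta\})\ge1-CT\delta,\qquad \mathrm{TV}\big(\nu_+*\mathcal N(0,1),\ \nu_-*\mathcal N(0,1)\big)\le Ce^{-T^2/4}.$$

***Proof.*** Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. Put $\chi_T(x)=T\chi(Tx)$ and $d(x)=\chi_T(x-\delta)-\chi_T(x+\delta)$. Then $d$ is odd and $\int xd(x)\,dx=2\delta$. Writing $d$ as an integral of $\chi_T'$ gives

$$m:=\int d_+=\int d_-\le CT\delta,\qquad\int x^2|d(x)|\,dx\le C\delta.$$

Let $\nu_\pm$ have an atom of mass $1/(1+m)$ at $\pm\delta$ and an absolutely continuous part with density $d_\mp/(1+m)$. The claims about atoms and moments follow.

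Let $p_G$ be the standard normal density and $w=p_G-\chi_T*p_G$. The two convolved densities differ by $\{w(\cdot-\delta)-w(\cdot+\delta)\}/(1+m)$. The transform $\widehat w(u)=e^{-u^2/2}\{1-\widehat\chi(u/T)\}$ vanishes on $[-T,T]$. By Cauchy–Schwarz and Plancherel,

$$\|w\|_{L^1}\le C(\|\widehat w\|_{L^2}+\|\widehat w'\|_{L^2})\le Ce^{-T^2/4}.\qquad\square$$

***Proof of Theorem 2.2.*** In every construction $W$ is uniform, and $\widetilde X$ is centered Gaussian, independent of $W$, with covariance eigenvalues in $[1/2,2]$. Assumptions A.1 and A.3 then hold. We take $g_0=0$ and $g_{X_j}=0$.

*Step 1: the classical terms.* Take $\pi=0$ and $\Sigma=I$. With $\beta_0=0$, the bound $n^{-2\alpha/(2\alpha+1)}$ is the usual one for Sobolev regression (Tsybakov, 2009, Chapter 2).

With $f_0=0$, Lemma 4.10 of Massart (2007) supplies at least $e^{cnr}$ binary vectors of weight $s$ at mutual Hamming distance at least $s/2$. Multiply them by $(c'r/s)^{1/2}$. The squared distances are at least $c'r/2$ and the Kullback–Leibler divergences are at most $c'nr$. For small $c'$, Fano's lemma gives $R_\beta^\circ\gtrsim r$.

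*Step 2: the term $\psi_\alpha$.* Let $\varphi_l(z)=\sqrt2\cos(2\pi lz)$. There is a constant $a_0\in(0,1]$ such that $a_0K^{-\alpha}\sum_{l\le K}x_l\varphi_l\in\mathcal F$ whenever $\|x\|\le1$. Consider positive integers $K$ and $t\le k$, and a number $\tau>0$, such that

$$Kk\le p,\quad Kt\le s,\quad k\le\Lambda^2K^{2\alpha},\quad Kt^2\tau^2\le1,\quad2n\tau^2\le\log\Big(1+\frac k{10t^2}\Big). \tag{A.1}$$

Choose disjoint blocks $B_1,\dots,B_K$ of $k$ coordinates. Put $\pi_j=a_0K^{-\alpha}\varphi_l(Z)$ for $j\in B_l$, put $\pi_j=0$ outside the blocks, and take $\Sigma=I$. Then $\|\mathbb E\pi\pi^T\|=a_0^2K^{-2\alpha}k\le\Lambda^2$, so this design belongs to $\mathcal Q(\Lambda)$.

Draw independent uniform signs $\omega_l$ and uniform $t$-subsets $S_l\subset B_l$. Set

$$\beta_0=\tau\sum_l\omega_l1_{S_l},\qquad f_0=-\pi^T\beta_0=-a_0K^{-\alpha}t\tau\sum_l\omega_l\varphi_l .$$

These parameters are admissible by (A.1), and $Y=\widetilde X^T\beta_0+\varepsilon$.

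Fix $l$, reveal the coefficients outside $B_l$, and subtract their contribution from $Y$. The remaining response has variance $1+t\tau^2$ under either value of $\omega_l$. After standardizing it, Lemma 2.1 shows that the two laws for $\omega_l=\pm1$ are within $1/6$ of a common law. They are therefore within $1/3$ of each other. The Bayes risk for the $l$th coefficient of $f_0$ is at least $cK^{-2\alpha}t^2\tau^2$, and Bessel's inequality gives

$$R_f^\circ\gtrsim K^{1-2\alpha}t^2\tau^2. \tag{A.2}$$

Suppose $\Lambda\le s$. We may assume $\Lambda\le\sqrt n$, since the classes $\mathcal Q(\Lambda)$ increase and $\psi_\alpha=1$ for $\sqrt n\le\Lambda\le s$. Take

$$K=\lfloor K_*\rfloor,\qquad t=\lfloor\Lambda K^\alpha\rfloor,\qquad k=t^2,\qquad\tau^2=\frac{\log1.1}{2n}.$$

Then $Kt\le\Lambda K^{\alpha+1}\le s$ and $Kk\le\Lambda^2K^{2\alpha+1}\le n\le p$, so (A.1) holds. The right side of (A.2) is of order $\Lambda^2K/n\asymp\psi_\alpha$.

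Suppose $\Lambda>s$. Take $K=1$, $t=s$, $k=\lfloor\Lambda^2\rfloor$ and the largest $\tau$ allowed by (A.1). Then (A.2) again gives $\psi_\alpha$.

*Step 3: the unknown design.* Let $k_0=\lfloor\min(\bar\Lambda^2,r^{-2})\rfloor$. Put $k=\lceil k_0/2\rceil$ if $k_0\le s$, and $k=k_0$ otherwise. In the second case $k\log^3p\le n$ by (2.2). In both cases $k\le n/2$. It suffices to prove $R_f\gtrsim kr^2$.

Let $\pi_j=a_0\varphi_1(Z)$ for $j\le k$ and $\pi_j=0$ otherwise. Again set $f_0=-\pi^T\beta_0$, so that $Y=\widetilde X^T\beta_0+\varepsilon$. As $\pi$ is fixed, observing $(X,W)$ is equivalent to observing $(\widetilde X,W)$. Write $\widetilde X=(A,B)\in\mathbb R^k\times\mathbb R^{p-k}$, and put

$$t=\lfloor s/2\rfloor,\qquad\rho^2=\frac{c_1t\log p}{n},\qquad x_0=k^{-1/2}(1,\dots,1)^T,$$

where $c_1$ is a small constant. By (2.2), $cc_1r\le\rho^2\le c_1r$.

Following Cai and Guo (2017), we couple the covariance with the coefficients. Fix a sign $\omega$ and draw $u=1_S/\sqrt t\in\mathbb R^{p-k}$, with $S$ a uniform $t$-subset. Let $A$ and $B$ each have identity covariance, with $\mathbb EBA^T=\omega\rho ux_0^T$. Define

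$$Y_0=\rho u^TB-\omega\rho^2x_0^TA+\varepsilon.$$

This variable is independent of $A$ and has variance $\sigma_0^2=1+\rho^2(1-\rho^2)$. The covariance of $B$ with the standard Gaussian vector $(A,Y_0/\sigma_0)$ is $ud_\omega^T$, where

$$d_\omega=\big(\omega\rho x_0,\ \rho(1-\rho^2)/\sigma_0\big),\qquad\|d_\omega\|^2\le2\rho^2.$$

Apply Lemma 2.1 with $\Xi$ the coordinate of $(A,Y_0/\sigma_0)$ along $d_\omega$. The other coordinates are independent of $(\Xi,B)$. Here $2n\tau^2\le4c_1\log p$ and $(p-k)/t^2\ge p^{\epsilon_0/(2+\epsilon_0)}$, so the lemma applies for small $c_1$. For either sign, the mixed law of $(\mathbf A,\mathbf B,\mathbf Y_0)$ is within $1/6$ of the same reference law, under which the three blocks are independent.

If $k_0\le s$, take $Y=Y_0$. Then $\|\beta_0\|_0=k+t\le s$ and $f_0=\omega a_0\rho^2\sqrt k\,\varphi_1\in\mathcal F$. Le Cam's method gives $R_f\gtrsim k\rho^4\asymp kr^2$.

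Now let $k_0>s$. Put $\delta=3\rho^2\sqrt{n/k}$ and $T^2=8\log p$. We may assume that $k\delta$ exceeds a large constant, since otherwise $kr^2\lesssim1/n$ and Step 1 suffices. Since $k\log^3p\le n$, we have $Tk\delta\le5c_1s$. In particular $T\delta\le1$.

Draw $x_1,\dots,x_k$ independently from the measure $\nu_\omega$ of Lemma A.1, and put $Y=Y_0+A^Tx/(3\sqrt n)$. The first $k$ coefficients are now

$$\beta_{0j}=\frac{x_j-\omega\delta}{3\sqrt n}.$$

The expected number of nonzero ones is at most $CTk\delta\le Cc_1s$. The sum $\sum_jx_j$ is centered with variance at most $Ck\delta$. By the inequalities of Markov and Chebyshev, with prior probability at least $0.95$,

$$\|\beta_0\|_0\le s,\qquad\tfrac12\rho^2\sqrt k\le-\omega\sum_{j\le k}\beta_{0j}\le\tfrac32\rho^2\sqrt k\le1. \tag{A.3}$$

Under the reference law, on the event $\|\mathbf A\|\le3\sqrt n$, we can generate $\mathbf Y$ from $x+G$ as

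$$\frac{\mathbf A(x+G)}{3\sqrt n}+\mathcal N\Big(0,\ \sigma_0^2I-\frac{\mathbf A\mathbf A^T}{9n}\Big).$$

That event fails with probability at most $e^{-n/2}$. By Lemma A.1 and data processing, the two mixed laws of the data are within

$$1/3+e^{-n/2}+Cke^{-T^2/4}\le1/3+e^{-n/2}+C/p$$

in total variation. Condition each prior on (A.3). The parameters are then admissible, the distance is at most $1/2$, and the values of $f_0$ under the two priors are at least $a_0\rho^2\sqrt k$ apart. Hence $R_f\gtrsim kr^2$. □

### A.2. Proofs for Section 2.2

#### A.2.1. Proof of Lemma 2.3

We first collect facts about one subsample. By Assumption A.1, additive functions satisfy $\|v\|_Q^2\asymp\|v_Z\|^2+\|v_U\|^2$. In particular $\|v\|_\infty\le C\sqrt N\|v\|_Q$ on $\mathcal V$.

Let $\phi$ be the vector of an $L^2(Q)$-orthonormal basis of $\mathcal V$, and identify elements of $\mathcal V$ with their coefficients. Then $\|\phi(W)\|\le C\sqrt N$ and $\|J\|\le C$. Let $\Phi$ have rows $\phi(W_i)^T$, and put $\Psi=\Phi^T\Phi/n$. By Theorem A.7(b), the event

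$$\mathcal T_1=\{\|\Psi-I\|\le C\sqrt{N\log n/n}\}$$

has probability at least $1-1/n$. On this event $\|\Psi-I\|\le1/2$. Hence $\|Px\|\le C\|\Phi^Tx\|/\sqrt n$ for all $x$, and each cell contains at most $Cn/N$ of the $Z_i$ and of the $U_i$.

If $\bar f$ is the function of cell averages of $f\in H^1$, then $\sum_{\text{cells }I}\sup_I|f-\bar f|^2\le\|f'\|^2/N$. Therefore, for $f\in\mathcal F$,

$$\|f-\bar f\|\le\frac CN,\qquad\|f-\bar f\|_\infty\le\frac C{\sqrt N},\qquad\sum_i(f-\bar f)^2(Z_i)\le C\ \text{ on }\mathcal T_1, \tag{A.4}$$

and likewise for $g\in\mathcal G$. Put $e_j=\pi_j-\pi_j^{\mathcal V}$. This function differs from $\pi_j-\bar f_{X_j}-\bar g_{X_j}$ by an element of $\mathcal V$ of norm at most $C/N$. It therefore obeys the same three bounds. For a $2s$-sparse unit vector $h$ we obtain

$$\|e^Th\|_Q\le C\sqrt{s/n},\qquad\|e^Th\|_\infty\le C\sqrt{s/N},\qquad\|\mathbf eh\|\le C\sqrt s\ \text{ on }\mathcal T_1. \tag{A.5}$$

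**Lemma A.2.** *Let $x$ be a unit vector and $v$ an additive function with $\|v\|_Q\le C$. Then*

$$1\Big\{\sum_iv^2(W_i)\le Cn\Big\}\ n^{-1/2}\sum_iv(W_i)\,x^T\widetilde X_i$$

*is $C'$-sub-Gaussian.*

***Proof.*** The function $\mu(W)=\mathbb E(x^T\widetilde X|W)$ is bounded, and it is orthogonal to additive functions. The contribution of $x^T\widetilde X-\mu(W)$ is sub-Gaussian conditionally on the $W_i$, by Assumption A.3.

The variables $\eta_i=v(W_i)\mu(W_i)$ are centered, and $\sum\eta_i^2\le C''n$ on the indicated event. Since $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$,

$$\mathbb E\exp\Big(t\sum\eta_i-\frac{t^2}2\sum\eta_i^2\Big)\le\exp(nt^2\mathbb E\eta_1^2/2),\qquad t\in\mathbb R.$$

Chernoff's bound on that event finishes the proof. □

In particular, for each unit $x$,

$$1_{\mathcal T_1}n^{-1/2}\Phi^T\widetilde{\mathbf X}x\ \text{ is }C\text{-sub-Gaussian}. \tag{A.6}$$

Let $\mathcal T_2\subset\mathcal T_1$ be the event on which, in addition, every column of $\widetilde{\mathbf X}\Sigma^{-1}$ has norm at most $C\sqrt n$, and every $2s$-sparse unit vector $h$ satisfies

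$$c\sqrt n\le\|\widetilde{\mathbf X}h\|\le C\sqrt n,\qquad\|\Phi^T\widetilde{\mathbf X}h\|^2\le Cn(N+nr),\qquad\|J\Phi^T\widetilde{\mathbf X}h\|^2\le Cn(K+nr). \tag{A.7}$$

Then $\mathbb P(\mathcal T_2)\ge1-C/n$. To see this, take a net of small constant mesh on the unit sphere of each support. The union has at most $e^{Cnr}$ points, and $\log n\le\log p\le nr\le c_0n$. The column bound and the first bound in (A.7) follow from Theorem A.7(a) and a union bound. The other two follow in the same way from (A.6) and Theorem A.6, since $J$ has rank at most $CK$.

The event $\mathcal T$ of Lemma 2.4 is the event that $\mathcal T_2$ holds in both of the last two subsamples.

***Proof of Lemma 2.3.*** We have $(I-P)\mathbf X=(I-P)(\widetilde{\mathbf X}+\mathbf e)$. On $\mathcal T_2$, every $2s$-sparse $h$ thus satisfies

$$\|(I-P)\mathbf Xh\|\ge\big(c\sqrt n-C\sqrt{N+nr}-C\sqrt s\big)\|h\|\ge c'\sqrt n\|h\|.$$

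Let $P_S$ be the projection onto the span of the columns of $(I-P)\mathbf X$ indexed by $S$. Comparing the criterion at $\widehat\beta$ and $\beta_0$, and using (A.4), gives

$$\|(I-P)\mathbf X(\widehat\beta-\beta_0)\|\le2\max_{|S|=2s}\|P_S\boldsymbol\varepsilon\|+C.$$

By the chi-squared tail bound, the right side is at most $C\sqrt{nr}$ with conditional probability at least $1-1/n$. □

#### A.2.2. Proof of Lemma 2.4

Fix $h\in H$, with support $S$, and put $\theta=\sqrt nh$. Then $y=\theta+\xi+b$, where

$$\xi=n^{-1/2}\Sigma^{-1}\widetilde{\mathbf X}^T(I-P)\boldsymbol\varepsilon,\qquad b=n^{-1/2}\Sigma^{-1}\{\widetilde{\mathbf X}^T(I-P)\mathbf X-n\Sigma\}h .$$

Similarly $y'=\theta+\xi'+b'$. We need three auxiliary lemmas.

**Lemma A.3.** *The vector $1_{\mathcal T_2}b$ is $C\sqrt r$-sub-Gaussian.*

***Proof.*** We have $\|\Sigma^{-1}\|\le\kappa$ and $\|h\|^2\le C_1r$. By scaling, it suffices to take unit vectors $x$ and $h$, with $h$ being $2s$-sparse, and to prove the following for each $u\ge1$. On $\mathcal T_2$, outside an event of probability $Ce^{-u}$, each of the three terms in

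$$x^T(\widetilde{\mathbf X}^T\widetilde{\mathbf X}-n\Sigma)h\ +\ x^T\widetilde{\mathbf X}^T\mathbf eh\ -\ (P\widetilde{\mathbf X}x)^TP(\widetilde{\mathbf X}+\mathbf e)h$$

is at most $C\sqrt{nu}$ in absolute value.

For the first term use Theorem A.7(a) if $u\le n$. If $u>n$, use Cauchy–Schwarz with $\|\widetilde{\mathbf X}h\|\le C\sqrt n$ and the tail bound $\|\widetilde{\mathbf X}x\|\le C\sqrt u$. The second term is covered by Lemma A.2 and (A.5).

For the third term, (A.6) and Theorem A.6 bound both $\|P\widetilde{\mathbf X}x\|$ and $\|P\widetilde{\mathbf X}h\|$ by $C(\sqrt N+\sqrt u)$. The vectors $\phi(W_i)e(W_i)^Th$ are centered. By (A.5), they have norm at most $C\sqrt n$ and second moment at most $CN$. Theorem A.7(c) gives $\|P\mathbf eh\|\le C(\sqrt{Nu}+u)$.

On $\mathcal T_2$ we also have $\|(\widetilde{\mathbf X}+\mathbf e)h\|\le C\sqrt n$. Considering $u\le N$ and $u>N$ separately, we find

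$$\|P(\widetilde{\mathbf X}+\mathbf e)h\|\le C\min(\sqrt{Nu},\sqrt n).$$

The third term is thus at most $C(N\sqrt u+\sqrt{nu})\le C\sqrt{nu}$. □

**Lemma A.4.** *We have $\|M\|\le C\Lambda$, $\|M_j\|\le C$, $\|M_j^+\|\le Ck^{-\alpha}$, and*

$$\sum_j\|M_j^-\|^2\le Ck\Lambda^2,\qquad\sum_j\|M_j^+\|^4\le C\Lambda^2k^{1-2\alpha}.$$

***Proof.*** The first two bounds follow from $\|Mx\|\le C\|\pi^Tx\|_Q$. Next,

$$\|M_j-\Pi_Kf_{X_j}\|\le C\|e_j\|_Q\le C/N\le CK^{-\alpha}.$$

Piecewise polynomial approximation gives $\|(I-\Pi_l)f\|\le Cl^{-\alpha}$ on $\mathcal F$. Hence $\|(I-\Pi_l)M_j\|\le Cl^{-\alpha}$ for every dyadic $l$, the left side being zero for $l\ge K$.

The bound on the first sum holds because $M^-$ has rank at most $Ck$. Similarly, $M^{(l)}=(\Pi_{2l}-\Pi_l)M$ satisfies $\sum_j\|M_j^{(l)}\|^2\le Cl\Lambda^2$ and $\|M_j^{(l)}\|\le Cl^{-\alpha}$. Summing over dyadic $l\ge k$,

$$\Big(\sum_j\|M_j^+\|^4\Big)^{1/2}\le\sum_{l}\Big(\sum_j\|M_j^{(l)}\|^4\Big)^{1/2}\le C\Lambda\sum_ll^{1/2-\alpha}\le C\Lambda k^{1/2-\alpha}.\qquad\square$$

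Given $y$, define the seminorm $|x|_\ell=\sup_{\|a\|\le1}|\ell(a)^Tx|$ and its Gaussian mean $\Gamma=\mathbb E_G|G|_\ell$. Put $d=y-\theta=\xi+b$.

**Lemma A.5.** *We have $\sup_a\|\ell(a)\|\le C\min(\Lambda,\Gamma)$ and*

$$\Gamma\lesssim\Big(\sum_j\|M_j^-\|^21\{|y_j|\ge\tau\}\Big)^{1/2}+\frac\Lambda\sigma+\sqrt s\,k^{-\alpha}+\frac\sigma\lambda\Big(\sum_j(1+d_j^2)\|M_j^+\|^4\Big)^{1/2}. \tag{A.8}$$

***Proof.*** Soft thresholding convolved with a centered Gaussian is odd and 1-Lipschitz. Hence $|\ell_j(a)|\le|\langle a,M_j^-\rangle|+|\langle a,M_j^+\rangle|$, which gives $\|\ell(a)\|\le C\Lambda$. Also $\Gamma\ge\mathbb E|\ell(a)^TG|=c\|\ell(a)\|$.

By Jensen's inequality, the $M^-$ part of $\ell$ contributes at most the first term of (A.8). The $M^+$ part equals $\int F\,d\mu_a$, where $\mu_a=\mathcal N(a,\sigma^2I)$ and $F_j(x)=\mathrm{soft}_{\lambda_j}(\langle x,M_j^+\rangle)$. We have $\mathrm{KL}(\mu_a\|\mu_0)\le1/(2\sigma^2)$. For $t>0$, the Donsker–Varadhan inequality gives, simultaneously for all $\|a\|\le1$,

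$$\int\Big(tF^TG-\frac{t^2}2\|F\|^2\Big)d\mu_a\le\frac1{2\sigma^2}+\log\int e^{tF^TG-t^2\|F\|^2/2}\,d\mu_0 .$$

The last term has nonpositive expectation. Put $v_*=\sup_a\int\|F\|^2d\mu_a$ and optimize over $t$. Since $\int F\,d\mu_a$ is odd in $a$,

$$\mathbb E_G\sup_a\Big|\int F^TG\,d\mu_a\Big|\le\sqrt{v_*}/\sigma .$$

The inequality $|\mathrm{soft}_\lambda(x+z)|\le|x|+\min(|z|,z^2/\lambda)$ yields

$$v_*\le2\|M^+\|^2+2\sum_j\min\big(\sigma^2\|M_j^+\|^2,\ 3\sigma^4\|M_j^+\|^4/\lambda_j^2\big).$$

Use the first entry of the minimum for $j\in S$. Use the second for $j\notin S$, where $y_j=d_j$. Lemma A.4 then gives (A.8). □

***Proof of Lemma 2.4.*** For a random variable $V$ put

$$|||V|||=\big\|1_{\mathcal T}\{\mathbb E(V^4|D)\}^{1/4}\big\|_{L^q}.$$

This satisfies the triangle inequality. By the definition of $\widehat\vartheta$,

$$\|\widehat\vartheta-M\theta\|\le2\big(B+|\xi'|_\ell+|b'|_\ell\big),\qquad B=\sup_{\|a\|\le1}|\langle a,M\theta\rangle-\ell(a)^T\theta| .$$

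*Step 1: the third subsample.* Condition on the second subsample, so that $\ell$ is fixed. Moments of a Gaussian seminorm are equivalent, and $P\boldsymbol\varepsilon$ is centered and independent of $(I-P)\boldsymbol\varepsilon$. Hence, in the third subsample,

$$(\mathbb E_{\varepsilon}|\xi'|_\ell^4)^{1/4}\le C\,\mathbb E_{\varepsilon}|\xi'|_\ell\le C\,\mathfrak n(\widetilde{\mathbf X}\Sigma^{-1}),\qquad\mathfrak n(A):=n^{-1/2}\mathbb E_{\varepsilon}|A^T\boldsymbol\varepsilon|_\ell .$$

The function $\mathfrak n$ is a seminorm on $n\times p$ matrices. Its Gaussian mean is at most $\Gamma$, and its Lipschitz constant for the Frobenius norm is at most $C\Gamma/\sqrt n$. The matrix $\widetilde{\mathbf X}\Sigma^{-1}$ has independent centered sub-Gaussian rows, so it is $C$-sub-Gaussian in $\mathbb R^{np}$. Since $q\le n$, Theorem A.6 gives $\|\mathfrak n(\widetilde{\mathbf X}\Sigma^{-1})\|_{L^q}\le C\Gamma$.

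The same theorem and Lemmas A.3 and A.5 give

$$\big\|1_{\mathcal T_2}|b'|_\ell\big\|_{L^q}\le C\{\Gamma+\sqrt{rq}\min(\Lambda,\Gamma)\}.$$

As $q\ge4$, Minkowski's integral inequality lets us move the $L^q$ norm over the third design inside the $L^4$ norm over the errors of the second subsample. We obtain

$$\|1_{\mathcal T}\Delta(h)\|_{L^q}\lesssim|||B|||+|||\Gamma|||+\sqrt{rq}\,\min(\Lambda,|||\Gamma|||). \tag{A.9}$$

*Step 2: the second subsample.* On $\mathcal T$, given $D$, each $\xi_j$ is centered Gaussian with variance at most $C$. Apply the triangle inequality to $\xi$, and Lemma A.3 and Theorem A.6 to $b$. With Lemma A.4, this gives

$$\Big|\Big|\Big|\sum_{j\in S}|d_j|\Big|\Big|\Big|\lesssim s+\sqrt{srq},\qquad\Big|\Big|\Big|\Big(\sum_j(1+d_j^2)\|M_j^+\|^4\Big)^{1/2}\Big|\Big|\Big|\lesssim\Lambda k^{1/2-\alpha}+\sqrt{rq}\,k^{-2\alpha}. \tag{A.10}$$

Since $|\mathrm{soft}_{\lambda_j}(x)-x|\le\lambda_j$ and $|\theta_j|\le|y_j|+|d_j|$,

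$$B\le\sum_{j\in S}|\theta_j|\big(C1\{|y_j|<\tau\}+\lambda_j\big)\le C1\{\tau>0\}\sum_{j\in S}(\tau+|d_j|)+\lambda\sum_{j\in S}(1+|d_j|). \tag{A.11}$$

*Step 3: the case $\Lambda\le s$.* Here $n\psi_\alpha\asymp\Lambda^2k$. If the second term attains the minimum in (2.3), then $M^+=0$, $B=0$ and $\Gamma\le C\Lambda\sqrt k$.

Otherwise $s\asymp\Lambda k^{\alpha+1}$. The tuning parameters then satisfy

$$\lambda s\asymp\Lambda\sqrt k=\Lambda/\sigma,\qquad\lambda\sqrt s\le\sqrt s\,k^{-\alpha}\lesssim\Lambda,\qquad\sigma/\lambda=k^\alpha.$$

By (A.8), (A.10) and (A.11), $|||B|||+|||\Gamma|||\lesssim\Lambda\sqrt k+\Lambda\sqrt{rq}$. In either situation (A.9) proves the claim.

*Step 4: the case $\Lambda>s$.* Now $rq\le1$, so (A.10) and (A.11) give $|||B|||\lesssim s\tau$. Since $k\asymp(\Lambda/s)^4$ and $\alpha\ge1$, each of the last three terms in (A.8) has norm at most $Cs$.

In the first term, the indices in $S$ contribute at most $Cs$ to the sum. For $j\notin S$, the event $|y_j|\ge\tau$ requires $|\xi_j|\ge\tau/2$ or $|b_j|\ge\tau/2$. Apply the triangle inequality in $L^2$ over the errors and in $L^{q/2}$ over the design. By Lemmas A.3 and A.4, the squared norm of this term is at most

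$$Cs+Ck\Lambda^2\big(e^{-c\tau^2}+e^{-c\tau^2/(rq)}\big).$$

Because $k\Lambda^2\le s^2(\Lambda/s)^6$, this is at most $Cs^2$ when $C_\tau$ is large. Thus $|||\Gamma|||\lesssim s$, and the right side of (A.9) is at most $Cs\tau\asymp\sqrt{n\psi_\alpha}$. □

#### A.2.3. Proof of Theorem 2.5

The bound for $\widehat\beta$ follows from Lemma 2.3. The loss for $f_0$ is bounded, so the case $\psi_\alpha=1$ is trivial, and events of probability $O(1/n)$ can be discarded. We condition on the first subsample and assume that $h=\beta_0-\widehat\beta\in H$.

*Step 1: the conditional risk.* Let $\mathcal R_D(h,f_0,g_0)$ be the risk of $\widehat f$ given $D$. Replace $f_0,g_0$ in the mean of $\mathbf R$ by their cell averages $\bar f_0,\bar g_0$. On $\mathcal T$, this moves the mean by at most $C$ in Euclidean norm, by (A.4). The likelihood ratio therefore has bounded second moment. By Cauchy–Schwarz, $\mathcal R_D$ is at most a constant times $\{\mathbb E(\|\widehat f-f_0\|^4|D)\}^{1/2}$, computed in the modified model.

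In that model $I-P$ removes $\bar f_0+\bar g_0$, so $y,y'$ are as in Lemma 2.4. Moreover,

$$J\widehat v=\Pi_K\bar f_0+Mh+n^{-1}J\Psi^{-1}\Phi^T\{\boldsymbol\varepsilon+(\widetilde{\mathbf X}+\mathbf e)h\}.$$

The term involving $\boldsymbol\varepsilon$ is Gaussian with covariance of trace at most $CK/n$. Hence, on $\mathcal T$ and uniformly in $f_0,g_0$,

$$\mathcal R_D(h,f_0,g_0)\lesssim K^{-2\alpha}+\frac Kn+\Delta_1(h)^2+\frac{\Delta(h)^2}n, \tag{A.12}$$

where $\Delta_1(h)=n^{-1}\|J\Psi^{-1}\Phi^T(\widetilde{\mathbf X}+\mathbf e)h\|$. Our choice of $K$ ensures that

$$K^{-2\alpha}+(K+\log n)/n\lesssim n^{-2\alpha/(2\alpha+1)}+\psi_\alpha.$$

We will also use that, on $\mathcal T$, every $\eta\in\mathbb R^n$ satisfies

$$\|J\Psi^{-1}\Phi^T\eta\|\le\|J\Phi^T\eta\|+C\sqrt{N\log n/n}\ \|\Phi^T\eta\|. \tag{A.13}$$

*Step 2: known design distribution.* We claim that $\|J\phi(w)\|\le C\sqrt K$ for all $w$. Let $a\in\mathcal S_K$ be a unit vector, so that $\|a\|_\infty\le C\sqrt K$. Put $v=J^*a\in\mathcal V$. Then $v(w)=\langle a,J\phi(w)\rangle$ and $\|v\|_Q\le C$. For a cell $I$, regarded as a set of values of $Z$,

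$$|\mathbb Ev(W)1_I(Z)|=|\langle a,J1_I\rangle|\le C\sqrt K/N,\qquad|\mathbb Ev_U(U)1_I(Z)|\le C/N.$$

Since $v_Z$ is constant on $I$ and $\mathbb P(Z\in I)\ge1/(\kappa N)$, we get $\|v_Z\|_\infty\le C\sqrt K$. Testing against $1_I(U)$ gives the same bound for $v_U$. This proves the claim.

For fixed $h\in H$, the variables $\eta_i=(\widetilde X_i+e(W_i))^Th$ are orthogonal to $\mathcal V$ and have second moment at most $C$. Thus $\mathbb E\|J\Phi^T\eta\|^2\le CnK$ and $\mathbb E\|\Phi^T\eta\|^2\le CnN$. By (A.13),

$$\mathbb E1_{\mathcal T}\Delta_1(h)^2\lesssim(K+\log n)/n.$$

Lemma 2.4 with $q=4$ gives $\mathbb E1_{\mathcal T}\Delta(h)^2\lesssim n\psi_\alpha$, because $\bar\Lambda^2\le n\psi_\alpha$. Substituting in (A.12) proves the bound for $\widehat f$.

*Step 3: unknown design distribution.* We first check that $\delta_D$ can be chosen measurably. The set $H$ and the loss are bounded, and $\mathcal F,\mathcal G$ are equicontinuous. The maximal risk of a rule is therefore uniformly continuous in $D$, with a modulus that does not depend on the rule. So $\delta_D$ can be taken constant on the cells of a countable Borel partition.

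Let $Q$ be the true design distribution. For fixed $D$, the estimator $\widehat f$ built from $Q$ is one of the rules competing with $\delta_D$. The conditional risk of $\widetilde f$ is thus at most

$$1/n+\sup_{H\times\mathcal F\times\mathcal G}\mathcal R_D.$$

It remains to bound the expectation of this supremum on $\mathcal T$.

Let $H_0\subset H$ be the union of $n^{-2}$-nets over all supports of size $2s$. Then $\log|H_0|\le Cs\log p$. On $\mathcal T$, moving $h$ to its net point changes $\mathbf Xh$ by at most $C\sqrt{ns}\,n^{-2}\le C/n$. This changes $\mathcal R_D$ by at most $C/n$, so we may restrict the supremum to $H_0$.

Use (A.5) for the part of $\Delta_1$ involving $\mathbf e$, and (A.7) and (A.13) for the rest. On $\mathcal T$,

$$\sup_{h\in H}\Delta_1(h)^2\lesssim\frac{sr}n+\frac{r(K+nr)}n+\frac{N\log n}n\cdot\frac{r(N+nr)}n\lesssim\frac{K+\log n}n+r^2 .$$

Finally, take $q=4s\log p$. By (2.2), $q\le8nr\le n$. If $\Lambda>s$, then (2.2) gives $s^2\log^3p\lesssim n$, so $rq\le1$. Lemma 2.4 yields

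$$\mathbb E1_{\mathcal T}\max_{h\in H_0}\Delta(h)^2\le|H_0|^{2/q}\max_{h\in H_0}\|1_{\mathcal T}\Delta(h)\|_{L^q}^2\lesssim n\psi_\alpha+n\bar\Lambda^2r^2 .$$

Substitute these two bounds in (A.12). As the loss is bounded, $\bar\Lambda^2r^2$ may be replaced by its minimum with $1$. □

### A.3. Results from empirical process theory

The first theorem is the sub-Gaussian comparison inequality that follows from Talagrand's majorizing measure theorem; see Vershynin (2018, Sections 8.5–8.6).

**Theorem A.6.** *Let $\xi$ be a $b$-sub-Gaussian vector. Let $|\cdot|$ be a seminorm, with $w=\mathbb E|G|$ and $l=\sup_{\|x\|\le1}|x|$. Then, for $u,q\ge1$,*

$$\mathbb P\{|\xi|>Cb(w+l\sqrt u)\}\le2e^{-u},\qquad\big\|\,|\xi|\,\big\|_{L^q}\le Cb(w+l\sqrt q).$$

The second collects three forms of Bernstein's inequality; see Vershynin (2018, Section 2.8), Tropp (2012) and Pinelis and Sakhanenko (1986), respectively.

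**Theorem A.7.** *Let $\eta_1,\dots,\eta_n$ be independent, identically distributed and centered, and let $u>0$. Each of the following bounds holds with probability at least $1-2e^{-u}$.*

*(a) If the $\eta_i$ are real with sub-exponential norm at most $b$, then $|\sum\eta_i|\le Cb(\sqrt{nu}+u)$.*

*(b) If the $\eta_i$ are symmetric $m\times m$ matrices with $\|\eta_i\|\le b$ and $\|\mathbb E\eta_i^2\|\le v$, then $\|\sum\eta_i\|\le C\{\sqrt{nv(u+\log m)}+b(u+\log m)\}$.*

*(c) If the $\eta_i$ take values in a Hilbert space with $\|\eta_i\|\le b$ and $\mathbb E\|\eta_i\|^2\le v$, then $\|\sum\eta_i\|\le C(\sqrt{nvu}+bu)$.*

## References

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**.

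Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a $p$-dimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**.

Juditsky, A. and Nemirovski, A. (2026). Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

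Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scand. J. Stat.* **42**.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van de Geer, S. and Muro, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. *J. Statist. Plann. Inference* **162**.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

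Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* **6**.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**. arXiv:1612.05906.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76**.

Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. *Ann. Statist.* **45**.
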